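# Worst-Case Actor Error Tolerance of Approximate Dynamic Programming with the Best Inexact Critic

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurately must the actor of Approximate Dynamic Programming (ADP) reproduce the greedy policy, if the critic is the most favorable one that meets a given error specification? This question is answered for undiscounted deterministic problems with state cost $|x|^2$, optimal cost at most $\gamma|x|^2$, and dynamics that are $L$-Lipschitz in the state and $1$-Lipschitz in the input. Fix $L>1$ and $c\in(0,1)$, and allow every critic whose Bellman residual is at most $c|x|^2$. For large $\gamma$, the largest relative actor error under which stability can be guaranteed is, up to factors polynomial in $\gamma$,
$$L^{-\gamma\phi(c)},\qquad \phi(c)=\frac{1+c}{1-c}\ln\frac{1+c}{2c}.$$
Thus a suitably inexact critic enlarges the worst-case tolerance exponentially. The limitation is shown by a smooth, open-loop stable, non-affine plant with three states. On this plant every allowed critic fails under a gain error of this size, and every allowed polynomial critic has exponentially large degree. The matching guarantee is obtained by a value iteration that spends its error allowance on regularization. As $\gamma\to\infty$, this scheme also attains the smallest worst-case cost ratio of any controller under actor errors $L^{-\ell\gamma}|x|$, for each fixed $\ell>1$.

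## I. Introduction

ADP replaces the optimal value function with an approximation, the *critic*, and replaces the policy that is greedy for the critic with a second approximation, the *actor*. The effect of critic errors on value iteration (VI) is classical for discounted problems [2]. For undiscounted problems it was studied in [3], [4], and [1].

Heydari [1] treated both errors. In that work the error of each iteration is a fraction of the state cost, the iterations are stopped by a tolerance test, and stability is proved under an upper bound on the actor error. This bound decreases with the critic error and is inversely proportional to a Lipschitz constant involving the trained critic. After a numerical study, [1] suggests that milder conditions may exist. It leaves open how large the Lipschitz constant must be, and how much actor error can be tolerated at all.

Later results do not settle these questions. Ref. [5] bounds the critic error during learning, with exact minimization in place of an actor. Ref. [6] analyzes stopping criteria for exact VI. The closest work is that of Moldenhauer et al. [7]. Under Lipschitz and cost assumptions like those used here, it proves that exactly optimal feedback tolerates a proportional model mismatch, and it observes that discounting can improve the certified bound. Its conditions are only sufficient. They rest on comparing trajectories over a number of steps of order $\gamma\ln\gamma$, which gives a tolerance $L^{-O(\gamma\ln\gamma)}$.

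On the negative side, [8] gives constrained predictive controllers with no robustness, [9] gives sharp moduli of continuity for discounted value functions of fixed policies, and [10] shows that simple dynamics can have exponentially complex optimal value functions. Each of these concerns one particular value function or controller. A limitation of ADP must hold for *every* critic that the error specification allows, since the approximation might remove the irregularity that causes the failure.

This study determines how much of the irregularity can be removed. For the class of problems in the abstract, the worst-case actor tolerance of the best critic is found within a factor of order $\gamma^3$, uniformly in the critic error, for fixed $L>1$ and large $\gamma$. Any fixed positive critic error reduces the exponent from order $\gamma\ln\gamma$ to order $\gamma$, which goes beyond the guarantee of [7]. The example shows that no further analysis, and no other way of training a critic to the same specification, can improve the resulting exponent.

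Several ingredients are borrowed. Spending slack in the Bellman equation on a simpler value function is the idea of relaxed dynamic programming [3], whose convergence argument is adapted below. The recursion in Lemma 2 is modeled on the horizon estimates of [11], [12]. Inf-convolution of control Lyapunov functions was used in [13]. Greedy policies that postpone progress forever appear in the tightness examples of [2].

Section II specifies the problem class and Section III the approximation scheme. The results are in Section IV, the example is constructed in Section V, and Section VI concludes.

## II. Optimal Control Problem

Consider
$$x_{k+1}=f(x_k,u_k),\qquad J=\sum_{k=0}^\infty U(x_k,u_k),\qquad U(x,u)=|x|^2+u^TRu,$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $f$ is smooth, $f(0,0)=0$, and $|\cdot|$ is the Euclidean norm. The optimal value function is denoted by $V^*$. The domain of interest $\Omega$ is a closed neighborhood of the origin with $f(\Omega\times\mathbb R^m)\subset\Omega$, so that the critic is never extrapolated. The choice $\Omega=\mathbb R^n$ is allowed.

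**Definition 1.** For $\gamma\ge2$ and $L\ge1$, the class $\mathcal P(\gamma,L)$ consists of all such problems, in all dimensions, for which $0\prec R\preceq I$ and
$$|f(x,u)-f(y,u')|\le L|x-y|+|u-u'|,\qquad V^*(x)\le\gamma|x|^2 \tag{1}$$
for all $x,y\in\Omega$ and $u,u'\in\mathbb R^m$.

The bound on $R$ and the unit Lipschitz constant in $u$ are normalizations, obtained by rescaling the input.

## III. Approximate Value Iteration

A *critic* is a continuous function $V:\Omega\to[0,\infty)$ with $V(0)=0$. Let
$$TV(x)=\min_u\big(U(x,u)+V(f(x,u))\big).$$
The minimizers are called *greedy* for $V$. They satisfy $u^TRu\le V(f(x,0))$. Hence the minimization can locally be restricted to a compact set, the minimum is attained, and $TV$ is a critic.

**Definition 2.** For $c\in[0,1)$, a critic is *$c$-accurate* if $|V(x)-TV(x)|\le c|x|^2$ on $\Omega$.

This is the outcome of the scheme in [1]. That scheme computes $\hat V^{i+1}=T\hat V^i+\epsilon^i$ with $|\epsilon^i(x)|\le c_1|x|^2$, and stops when $|\hat V^{i+1}-\hat V^i|\le\delta$. If $\delta(x)\le c_2|x|^2$ and $c_1+c_2<1$, the returned critic is $(c_1+c_2)$-accurate. Theorem 4 of [1] then proves stability, on a sublevel set, when the actor error $\mu$ satisfies
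$$|\mu(x)|<\frac{(1-c_1)|x|^2-\delta(x)}{L_U+L_V},\qquad x\neq0. \tag{2}$$
Here $L_U$ and $L_V$ are Lipschitz constants in $u$ of $U(x,u)$ and $\hat V^i(f(x,u))$.

The next lemma is a version of the bounds in [1].

**Lemma 1.** *A $c$-accurate critic satisfies $(1-c)|x|^2\le V(x)\le(1+c)V^*(x)$.*

*Proof:* The first inequality follows from $TV(x)\ge|x|^2$. Along any trajectory, $V(x_k)\le(1+c)U(x_k,u_k)+V(x_{k+1})$. If the cost is finite, then $x_k\to0$ and $V(x_k)\to0$. Summation gives the second inequality. ∎

An *actor* for $V$ is a policy $\hat h=h+\mu$, where $h(x)$ is greedy for $V$ at each $x$. Continuity of $\hat h$ is not required.

**Definition 3.** The *margin* $\theta(V)$ is the supremum of those $\theta$ for which every actor with $|\mu(x)|\le\theta|x|$ drives every state of $\Omega$ to the origin. The worst-case margin of the best critic is
$$\Theta(\gamma,L,c)=\inf_{\mathcal P(\gamma,L)}\ \sup_{V\ c\text{-accurate}}\theta(V).$$

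The results are expressed through
$$\kappa=\frac{1-c}{1+c},\qquad \Gamma=1+\frac{\gamma-1}{\kappa},\qquad b=1-\frac1\Gamma,$$
and the number $H=H(\gamma,c)$ defined by
$$\Gamma(1-b^H)=\gamma-1. \tag{3}$$
Since $\Gamma\ge\gamma$, one has $b^H=1-\kappa b\ge1/\gamma$. Bernoulli's inequality gives $H\ge\gamma-1$. From $1/\Gamma\le-\ln b\le1/(\Gamma-1)$,
$$-(\Gamma-1)\ln\Big(1-\frac{\gamma-1}{\Gamma}\Big)\le H\le-\Gamma\ln\Big(1-\frac{\gamma-1}{\Gamma}\Big).$$
The last expression decreases in $\Gamma$. Hence $H\le\gamma\ln\gamma$ always, and $H\le\gamma$ when $\Gamma=\gamma^2$. As $\gamma\to\infty$, the same bounds give $H(\gamma,0)\sim\gamma\ln\gamma$ and, for fixed $c\in(0,1)$,
$$H=\gamma\phi(c)+O(1),\qquad \phi(c)=\frac1\kappa\ln\frac1{1-\kappa}=\sum_{k\ge0}\frac{\kappa^k}{k+1}. \tag{4}$$
The function $\phi$ decreases from $\infty$ to $1$ on $(0,1)$.

## IV. Theoretical Analyses

Throughout Sections IV-A and IV-B, a problem in $\mathcal P(\gamma,L)$ and a number $c\in[0,1)$ are fixed.

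### A. Continuity Analysis

One Bellman step can multiply the slope of a critic by $L$. It is shown first that the error allowance can offset this growth. Let $T_\pm V(x)=TV(x)\pm c|x|^2$. For $j\ge1$, set
$$\pi_j=\min\Big\{1,\frac{1-b^j}{\kappa}\Big\},\qquad \lambda_j=L^{j-1}\sqrt{(1-c)(\Gamma+j-1)}.$$
Both sequences are nondecreasing, $\pi_j\to1$, and $\lambda_{j+1}^2\ge1-c+L^2\lambda_j^2$.

Call a critic *regular* if $V\le(1+c)V^*$ and
$$\sqrt{V(x)}\le\sqrt{V(y)/\pi_j}+\lambda_j|x-y|\qquad\text{for all }x,y\in\Omega,\ j\ge1. \tag{5}$$
For $W\ge0$, define
$$SW(x)=\inf_{y\in\Omega,\ j\ge1}\Big(\sqrt{W(y)/\pi_j}+\lambda_j|x-y|\Big)^2 .$$
The map $S$ is monotone. It satisfies $SW\le W$, and $S(tW)\ge t\,SW$ for $t\in[0,1]$.

Moreover, $SW$ satisfies (5). Indeed, for $l=\min\{j,k\}$ one has $\pi_j\pi_k\le\pi_l$, and so
$$\frac{\sqrt{W(y')/\pi_k}+\lambda_k|y-y'|}{\sqrt{\pi_j}}+\lambda_j|x-y|\ \ge\ \sqrt{W(y')/\pi_l}+\lambda_l|x-y'|\ \ge\ \sqrt{SW(x)}.$$
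Taking the infimum over $y'$ and $k$ gives (5).

**Lemma 2.** *If $V$ is regular, then $T_-V\le ST_+V\le T_+V$, and $ST_+V$ is regular.*

*Proof:* The Bellman equation for $V^*$ gives $T_+V\le(1+c)V^*$. Therefore
$$T_+V(x)\le(1+c)\gamma|x|^2,\qquad T_-V(x)\le\big((1+c)\gamma-2c\big)|x|^2=(1-c)\Gamma|x|^2. \tag{6}$$
The inequality $T_-V\le ST_+V$ amounts to
$$\sqrt{T_-V(x)}\le\sqrt{T_+V(y)/\pi_j}+\lambda_j|x-y|\qquad\text{for all }x,y,j. \tag{7}$$
Put $q=(1-c)|y|^2$. By (6),
$$\sqrt{T_-V(x)}\le\sqrt{\Gamma q}+\lambda_1|x-y|. \tag{8}$$
Since $T_+V(y)\ge q/\kappa\ge\pi_1\Gamma q$, this proves (7) for $j=1$.

For the index $j+1$, take $u$ greedy at $y$, and put $r=u^TRu$ and $e=V(f(y,u))$. Apply the same $u$ at $x$. By (1), (5), and the triangle inequality in $\mathbb R^3$,
$$\sqrt{T_-V(x)}\le\sqrt{q+r+e/\pi_j}+\sqrt{1-c+L^2\lambda_j^2}\;|x-y|.$$
Together with (8), this gives
$$\sqrt{T_-V(x)}\le\sqrt B+\lambda_{j+1}|x-y|,\qquad B=\min\{\Gamma q,\ q+r+e/\pi_j\}.$$
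On the other hand,
$$T_+V(y)=\frac q\kappa+r+e\ \ge\ \Big(\frac1\kappa-\pi_j\Big)q+\pi_j\Big(q+r+\frac e{\pi_j}\Big)\ \ge\ \Big(b\pi_j+\frac{1-b}{\kappa}\Big)B\ \ge\ \pi_{j+1}B.$$
This proves (7).

Only the continuity of $ST_+V$ remains to be checked. If $c=0$, then $ST_+V=TV$. If $c>0$, then $\pi_{j_0}=1$ for
$$j_0=\lceil\ln(1-\kappa)/\ln b\rceil,$$
and (5) says that $\sqrt{ST_+V}$ is $\lambda_{j_0}$-Lipschitz. ∎

### B. Convergence Analysis

Consider the *regularized value iteration*
$$\hat V^0=0,\qquad \hat V^{i+1}=ST_+\hat V^i. \tag{9}$$
By Lemma 2, all iterates are regular and $|\hat V^{i+1}-T\hat V^i|\le c|x|^2$. Thus (9) obeys the error model of [1].

**Theorem 1.** *The iterates (9) increase to a regular, $c$-accurate critic $\hat V$, and*
$$t_i\hat V\le\hat V^i\le\hat V,\qquad t_i=1-(1-1/\gamma)^i. \tag{10}$$
*For fixed $c>0$ and $L$, the function $\sqrt{\hat V}$ has a Lipschitz constant $O(\sqrt\gamma\,L^{\gamma\phi(c)})$.*

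*Proof:* The map $ST_+$ is monotone and $\hat V^1\ge\hat V^0$, so the iterates increase. Suppose that $\hat V^i\ge t_i\hat V^l$ for all $l$, which is true for $i=0$. By (6),
$$T_+\hat V^i\ge t_iT_+\hat V^l+(1-t_i)(1+c)|x|^2\ge\Big(t_i+\frac{1-t_i}\gamma\Big)T_+\hat V^l=t_{i+1}T_+\hat V^l.$$
Applying $S$ gives $\hat V^{i+1}\ge t_{i+1}\hat V^{l+1}$. This proves (10) by induction.

The convergence is therefore locally uniform, and $\hat V$ is regular. Also $t_iT\hat V\le T\hat V^i\le T\hat V$, so $c$-accuracy follows by passing to the limit. The Lipschitz constant is at most $\lambda_{j_0}$, and $j_0=\gamma\phi(c)+O(1)$. ∎

In particular, $|\hat V^{i+1}-\hat V^i|\le2\gamma(1-1/\gamma)^i|x|^2$. Every stopping test with $\delta(x)=c_2|x|^2$ and $c_2>0$ is thus met after finitely many iterations.

### C. Stability Analysis

The next theorem is the guarantee. In it, if $\Gamma>\gamma^2$, the iteration (9) is run with the smaller value of $c$ for which $\Gamma=\gamma^2$. Its limit is still $c$-accurate for the original $c$.

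**Theorem 2.** *Let $\gamma\ge2$, $L\ge1$, and $c\in[0,1)$, and take any problem in $\mathcal P(\gamma,L)$. Let $W$ be a critic with $(1-\frac1{2\gamma^2})\hat V\le W\le\hat V$. Examples are $\hat V$ itself and every $\hat V^i$ with $i\ge\gamma\ln(2\gamma^2)$. Then every actor for $W$ with*
$$|\mu(x)|\le\frac{L^{-H-2}}{8\gamma^3}\,|x|$$
*makes the origin exponentially stable, with region of attraction $\Omega$.*

*Proof:* Assume first that $\Gamma\le\gamma^2$, and allow the larger error $\theta|x|$ with $\theta=L^{-H-1}/(8\gamma^3)$. Let $t=1-1/(2\gamma^2)$, and let $u$ be greedy for $W$ at $x$. By $W\le\hat V$, (6), and $c$-accuracy,
$$t\,\hat V(f(x,u))\le u^TRu+W(f(x,u))\le T_-\hat V(x)-(1-c)|x|^2\le b\,T_-\hat V(x)\le b\,\hat V(x).$$

Take $j=\lceil H\rceil+1$. Since $b^H\ge1/\gamma$ and $\kappa\Gamma\le\gamma$,
$$\frac{1-b^j}{\kappa}\ge\frac{1-b^{H+1}}{\kappa}=b+\frac{b^H}{\kappa\Gamma}\ge b+\gamma^{-2}.$$
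Also $b+\gamma^{-2}\le1$. Hence $b/\pi_j\le1-\gamma^{-2}\le t^2$, and $\sqrt{b/(t\pi_j)}\le\sqrt t\le1-1/(4\gamma^2)$.

By Lemma 1 and $\Gamma+H+1\le2\gamma^2$, one has $\lambda_j|x|\le\sqrt2\,\gamma L^{H+1}\sqrt{\hat V(x)}$. Now (1) and (5) give
$$\sqrt{\hat V(f(x,u+\mu))}\le\Big(1-\frac1{4\gamma^2}+\frac{\sqrt2}{8\gamma^2}\Big)\sqrt{\hat V(x)}\le\Big(1-\frac1{16\gamma^2}\Big)\sqrt{\hat V(x)}.$$
Exponential stability follows from Lemma 1.

If $\Gamma>\gamma^2$, apply this argument with the smaller value of $c$. The corresponding horizon is at most $\gamma\le H+1$, which costs at most one more factor $L$. ∎

The following theorem is the main result. It shows that no critic does substantially better.

**Theorem 3.** *For each $L>1$ there are constants $\gamma_0$ and $C$ with the following property. For all $\gamma\ge\gamma_0$ and $c\in[0,1)$, there are a number $0<\rho\le\min\{CL^{-H},1/8\}$ and a problem in $\mathcal P(\gamma,L)$ with state $x=(s,w,z)\in\mathbb R^3$, scalar input, and compact $\Omega$, such that (a)–(c) hold.*

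*(a) The plant is exponentially stable under $u=0$. Its derivatives of each order $k\ge1$ are bounded by a constant depending only on $k$ and $L$.*

*(b) For every $c$-accurate critic $V$ there is a compact set $\mathcal T\subset\Omega\cap\{s>3\}$, with nonempty interior, that is invariant under every actor satisfying*
$$2\rho s\le|\mu(x)|\le s/2\qquad\text{on }\mathcal T.$$
*In particular $\theta(V)\le2\rho$. If $h$ is greedy and $\rho\le|\vartheta|\le1/8$, then $(1+\vartheta)h$ drives no state of $\mathcal T$ to the origin.*

*(c) For every $c$-accurate critic $V$ there is a state $x$ at which $u\mapsto V(f(x,u))$ has Lipschitz constant at least $(1-c)/\rho$ on $|u|\le12\gamma$. If $V$ is a polynomial, its degree is at least $\kappa/(12\gamma\rho)$.*

*Proof:* See Section V.

**Corollary 1.** *For $L>1$, $\gamma\ge\gamma_0(L)$, and every $c\in[0,1)$,*
$$\frac{L^{-H(\gamma,c)-2}}{8\gamma^3}\ \le\ \Theta(\gamma,L,c)\ \le\ 2C\,L^{-H(\gamma,c)}.$$
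*For fixed $L>1$ and $c\in(0,1)$, it follows that $\ln(1/\Theta)=\gamma\phi(c)\ln L+O(\ln\gamma)$.*

*Proof:* Combine Theorems 1–3 with (4). ∎

Part (c) shows that the slope of the critic, which enters (2) through $L_V$, can be forced to be exponentially large. Part (b) shows that this is a real obstruction and not an artifact of the Lyapunov argument. The dependence on $c$ is opposite to the one suggested by the numerator of (2). Tightening the specification excludes the regular critics, and the worst-case margin shrinks.

### D. Performance Analysis

One may ask whether a design unrelated to ADP could do better. Let a *controller* be any rule that selects $u_k$ from the states observed up to time $k$. The plant receives, and is charged for, the input $u_k+\mu_k$, where $|\mu_k|\le\theta|x_k|$. Define
$$\mathcal J(\gamma,L,\theta)=\sup_{\mathcal P(\gamma,L)}\ \inf_{\text{controllers}}\ \sup_{x_0\ne0,\ (\mu_k)}\frac{J}{V^*(x_0)}.$$

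**Theorem 4.** *Fix $L>1$ and $\ell>0$. If $\ell>1$, let $\kappa_\ell\in(0,1)$ solve $\kappa_\ell=1-e^{-\ell\kappa_\ell}$. Then*
$$\lim_{\gamma\to\infty}\mathcal J(\gamma,L,L^{-\ell\gamma})=\begin{cases}\infty,&\ell\le1,\\ 1/\kappa_\ell,&\ell>1.\end{cases}$$
*For $\ell>1$, the limit is approached by the greedy policies of Theorem 1 as $\phi(c)$ increases to $\ell$.*

*Proof:* See the appendix.

For example, at $\ell=2$ the best asymptotic cost ratio is about $1.255$. At the same error level, Theorem 3 with $c=0$ shows that for large $\gamma$ the exactly optimal policy need not even stabilize.

## V. Example: An Aiming Problem

### A. Problem Setup

The plant has a level $s$, which decays slowly, and a small vector $p=(w,z)$, which expands by about $L$ per step. If $p$ points along the positive $w$-axis, then after about $H$ steps it switches on a fast decay of $s$. The input can re-aim $p$, but $s$ does not decay during that step. It will be shown that every accurate critic insists on re-aiming in some range of levels. An actor that misses each time therefore stays in that range forever.

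Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\xi_*=\big(2+1/(L^2-1)\big)^{-1/2}$. Fix a smooth function $\psi:\mathbb R^2\to[0,1]$ that has compact support in the open cone $\{(w,z):w>|z|\}$ and equals $1$ on $[\xi_*,1]\times\{0\}$.

Let $\sigma\le1/(L+3)$ be a small positive constant depending only on $L$, to be fixed in Lemma 3. Set
$$\nu=1-\sigma^2,\qquad K=\frac2{\sigma^2}+\frac1{L^2-1},\qquad D=\lceil2K\rceil+22,$$
$$a=\sqrt b,\qquad N=\lfloor H\rfloor-D,\qquad \rho=(a/L)^N,\qquad R=b^H.$$
Since $H\ge\gamma-1$, there is $\gamma_0(L)\ge2D$ such that $N\ge1$ and $\rho\le1/8$ whenever $\gamma\ge\gamma_0$. For such $\gamma$,
$$\nu\le a<1,\qquad 1/\gamma\le R\le1,\qquad \rho\le L^{D+1}L^{-H}.$$

For $s>0$, write
$$v=\frac us,\qquad \xi=\frac p{\sqrt{\sigma^2s^2+|p|^2}},\qquad g(v)=\chi(v-1)\,\chi(5-v)\,(\rho,\ v-3),$$
and define $f(x,u)=(s^+,p^+)$ by
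$$\begin{aligned}
s^+&=s\Big[\nu+\chi(s-2)\big(1-\psi(\xi)\big)\big(a-\nu+(1-a)\chi(v)\big)\Big],\\
p^+&=\sigma s\,\chi(s-1)\Big[L\big(1-\chi(v)\big)\xi+g(v)\Big].
\end{aligned}\tag{11}$$
For $0<s\le1$ this equals $(\nu s,0,0)$. Use the latter formula for $s\le0$ as well. Then $f$ is smooth.

For every input, $|s^+|\le|s|$ and $|p^+|\le|s|$. Hence any cube $\Omega=[-\bar s,\bar s]^3$ with $\bar s\ge3\gamma$ is invariant, and any such cube may be used. Under $u=0$ one has $|s^+|\le a|s|$. So the zero policy is exponentially stabilizing, and it is admissible in the sense of [1].

### B. Verification of the Assumptions

**Lemma 3.** *If $\sigma$ is small enough in terms of $L$, then (11) belongs to $\mathcal P(\gamma,L)$ and satisfies Theorem 3(a). Moreover, for $s\ge2$,*
$$V^*(f(x,3s))\le(\gamma-1-11R)s^2. \tag{12}$$

*Proof:* See the appendix.

The misaimed states form the compact set
$$\mathcal F=\{x\in[-3\gamma,3\gamma]^3:\ s\ge0,\ w\le|z|\}.$$
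For $x\in\mathcal F$ with $s\ge3$, one has $\psi(\xi)=0$, and the following properties hold.

- **(P1)** $s^+\ge as$ for every input.
- **(P2)** If $|v-3|\ge\rho$, then $f(x,u)\in\mathcal F$.
- **(P3)** If $|v-3|\le1$, then $f(x,u)=(s,\ \sigma s\rho,\ \sigma s(v-3))$.

Properties (P1) and (P3) are read off from (11). For (P2), note that $p^+$ is a nonnegative multiple of $p$ when $v\le1$, and of $(\rho,v-3)$ when $v\ge1$.

### C. Analysis of the Results

*Proof of Theorem 3(b):* Let $V$ be $c$-accurate, and define
$$M(x)=TV(x)-|x|^2\ge0,\qquad \alpha=(1+c)(\gamma-1-R),\qquad \Phi(x)=M(x)-\alpha s^2.$$
Let $x_*$ minimize the continuous function $\Phi$ over $\mathcal F$. Denote its level by $s_*$ and the minimum by $\Phi_*$.

*Step 1: $s_*>3$.* For $s\ge2$, the input $u=3s$, Lemma 1, and (12) give $M(x)\le(1+c)(\gamma-1-2R)s^2$. Evaluating at $(3\gamma,0,0)$,
$$\Phi_*\le-9(1+c)R\gamma^2\le-9(1+c)\gamma<-9\alpha.$$
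Since $\Phi\ge-9\alpha$ wherever $0\le s\le3$, the claim follows.

*Step 2: at any minimizer $x$, every greedy input satisfies $|v-3|<\rho$.* Suppose otherwise. Then $x^+=f(x,u)\in\mathcal F$ by (P2). Accuracy and (P1) give
$$M(x)\ge V(x^+)\ge(1-c)(s^+)^2+M(x^+)\ge(1-c+\alpha)\,b\,s^2+\Phi_*.$$
Now $\alpha<(1+c)(\gamma-1)=(1-c)(\Gamma-1)$, which is equivalent to $(1-c+\alpha)b>\alpha$. Hence $\Phi(x)>\Phi_*$, a contradiction.

*Step 3: every $x\in\mathcal F$ of level $s_*$ is a minimizer.* Let $u_*$ be greedy at $x_*$. By Step 2 and (P3), $f(x,u_*)=f(x_*,u_*)$. Therefore $M(x)\le M(x_*)$.

*Step 4: the trap.* There is $s_1\in(3,s_*)$ such that all greedy inputs on
$$\mathcal T=\{x\in\mathcal F:\ s_1\le s\le s_*\}$$
satisfy $|v-3|<\rho$. If not, there would be violating pairs $(x,u)$ with levels tending to $s_*$. These pairs are bounded, because $Ru^2\le M(x)$. A limit point would be a greedy pair of level $s_*$ with $|v-3|\ge\rho$, contradicting Steps 2 and 3.

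Suppose that $2\rho s\le|\mu|\le s/2$ on $\mathcal T$. The applied input then satisfies $\rho\le|v-3|\le1$. By (P2) and (P3), the next state lies in $\mathcal F$ and has the same level. Thus $\mathcal T$ is invariant.

The choice $\mu(x)=2\rho s$ shows that $\theta(V)\le2\rho$. Since $2s\le h(x)\le4s$ on $\mathcal T$, the gain error $\mu=\vartheta h$ also lies in the required range. ∎

*Proof of Theorem 3(c):* Let $P(z)=V(s_*,\sigma s_*\rho,z)$. Put $z_1=\sigma(u_*-3s_*)$ and $z_2=\sigma s_*\rho$. By (P3),
$$P(z_1)=V(f(x_*,u_*))\le M(x_*).$$
The point $f(x_*,(3+\rho)s_*)=(s_*,\sigma s_*\rho,z_2)$ lies in $\mathcal F$ and has level $s_*$. Accuracy and Step 3 give $P(z_2)\ge(1-c)s_*^2+M(x_*)$. Hence
$$P(z_2)-P(z_1)\ge(1-c)s_*^2. \tag{13}$$
The two inputs lie in $[0,12\gamma]$ and differ by at most $2\rho s_*$. This proves the Lipschitz bound.

By Lemma 1, $0\le P\le3(1+c)\gamma s_*^2$ on $[-s_*,s_*]$. Bernstein's inequality for a polynomial of degree at most $d$ states that
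$$|P'(z)|\le\frac{d}{\sqrt{s_*^2-z^2}}\max_{[-s_*,s_*]}|P|.$$
Thus $|P'|\le6d(1+c)\gamma s_*$ between $z_1$ and $z_2$. Since $|z_2-z_1|\le2\rho s_*$, (13) yields $d\ge\kappa/(12\gamma\rho)$. ∎

**Remark 1.** The trap is not caused by the boundary of the training domain. If $\bar s^2>27\gamma^3/\kappa$, Lemma 1 places $\mathcal T$ in a sublevel set of $V$ that does not meet the boundary of $\Omega$. This is the kind of set used in [1] to estimate the region of attraction.

**Remark 2.** For $c>0$, accurate polynomial critics do exist for (11). Theorem 1 with $c=0$ gives a continuous fixed point $\hat V\le V^*$. Summing $\hat V=T\hat V$ along a greedy trajectory shows that $\hat V=V^*$. For $s\le1$, $V^*$ equals a quadratic form $V_0$. Uniform polynomial approximation of the continuous function $(V^*-V_0)/|x|^2$ gives a polynomial $V$ with $|V-V^*|\le\eta|x|^2$. Its residual is at most $\eta(1+\gamma)|x|^2$, and $\eta>0$ is arbitrary.

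## VI. Conclusions

For Lipschitz plants with quadratic costs and $V^*\le\gamma|x|^2$, the worst-case actor tolerance of the best $c$-accurate critic was shown to be $L^{-H(\gamma,c)}$, within a factor of order $\gamma^3$, for fixed $L>1$ and large $\gamma$. The critic error is therefore also a resource. Used for regularization, it yields the best possible exponent, and asymptotically the best worst-case cost of any controller.

The scope of these results has limits. The example is not control-affine, and its constants depend on $L$. It does not cover fast sampling, where $L-1$ is of order $1/\gamma$. In that regime Theorem 2 still applies and gives a polynomial margin. The regularized critics are continuous, and locally Lipschitz when $c>0$, but they need not be smooth. No claim is made that they can be computed efficiently.

## Appendix

*Proof of Lemma 3:* In this proof, $C_1$ denotes constants that depend only on $L$, and not on $\sigma$, $\gamma$, or $c$.

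*Derivatives.* For $s\le1$ the plant is linear with norm $\nu$, so let $s\ge1$. Put
$$\omega=\sqrt{1-|\xi|^2},\qquad \tau=\chi(s-1)\big(1-\chi(v)\big)\omega\in[0,1].$$
Direct differentiation gives
$$s\,\partial_s\xi=-\omega^2\xi,\qquad \partial_p\xi=\frac{\omega}{\sigma s}(I-\xi\xi^T).$$
Hence $\|\partial_pp^+\|\le L\tau$, and
$$\partial_sp^+=\sigma s\chi'(s-1)\big[L(1-\chi(v))\xi+g\big]+\sigma\chi(s-1)\big[L(1-\chi(v))|\xi|^2\xi+Lv\chi'(v)\xi+g-vg'\big].$$

A nonnegative function $F$ on $\mathbb R$ with bounded second derivative satisfies $(F')^2\le2F\sup|F''|$. Applying this to $\chi$ and $1-\chi$ gives $|\chi'|\le C_1\sqrt{\min\{\chi,1-\chi\}}$. Each of $1-\chi(s-1)$, $\chi(v)$, and $|\xi|^2/2$ is at most $1-\tau$. Also, $g$ and $g'$ vanish unless $1\le v\le5$, and there $\tau=0$. Since $\chi'$ is supported in $[0,1]$, it follows that
$$|\partial_sp^+|\le C_1\sigma\sqrt{1-\tau}.$$

Both $a-\nu$ and $1-a$ lie in $[0,\sigma^2]$. Moreover $|\nabla\psi(\xi)|\le C_1|\xi|$, because $\psi$ vanishes near zero. Therefore
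$$|\partial_ss^+|\le1+C_1\sigma^2,\qquad |\partial_ps^+|\le C_1\sigma\sqrt{1-\tau}.$$
Consequently $\|\partial_xf\|$ is at most the largest eigenvalue of
$$\begin{pmatrix}1+C_1\sigma^2&C_1\sigma\sqrt{1-\tau}\\ C_1\sigma\sqrt{1-\tau}&L\tau\end{pmatrix}.$$
This eigenvalue is at most $L$ whenever $C_1^2\sigma^2\le L(L-1-C_1\sigma^2)$. In addition, $|\partial_uf|\le C_1\sigma$. Fixing $\sigma$ small enough proves the Lipschitz condition in (1).

With $\sigma$ fixed, the derivatives of order $k$ of $\xi$, $\chi(v)$, $g(v)$, $\chi(s-1)$, and $\chi(s-2)$ are $O(s^{-k})$, uniformly in $\gamma$ and $c$. So those of $f$ are $O(s^{1-k})$. This completes the proof of Theorem 3(a).

*Cost.* Let $s\ge2$. Start from $(s_0,p_0)=f(x,3s)$ and apply $u=0$ thereafter. Then $0<s_0\le s$ and $p_k=(w_k,0)$, with
$$w_0=\sigma s\rho,\qquad s_{k+1}\le as_k,\qquad 0\le w_{k+1}\le\min\{Lw_k,\ s_k\}.$$
Put $r_k=w_k/(\sigma s_k)$, so that $r_0\ge\rho$. While $s_k\ge2$, one has $|\xi_k|^{-2}=1+r_k^{-2}$ and $r_{k+1}\ge(L/a)|\xi_k|$. Hence
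$$r_{k+1}^{-2}\le(a/L)^2(1+r_k^{-2}),\qquad r_k^{-2}\le(a/L)^{2(k-N)}+\frac1{L^2-1}.$$
For each $k\ge N$, either $s_k<2$, or $|\xi_k|\ge\xi_*$ and so $\psi(\xi_k)=1$. In both cases $s_{k+1}=\nu s_k$.

Using $1-\nu^2\ge\sigma^2$ and $\sigma L\le1$, one obtains
$$\sum_{k<N}s_k^2\le\Gamma(1-b^N)s^2,\qquad \sum_{k>N}w_k^2\le\sum_{k\ge N}s_k^2\le\frac{b^Ns^2}{\sigma^2},\qquad \sum_{k\le N}w_k^2\le\frac{b^Ns^2}{L^2-1}.$$
The total cost is thus at most $\big(\Gamma(1-b^N)+Kb^N\big)s^2$. By (3), $H\ge N+D$, and $\Gamma\ge2D$,
$$\gamma-1-\Gamma(1-b^N)=\Gamma(b^N-b^H)\ge b^N\sum_{k=0}^{D-1}b^k\ge\frac D2\,b^N\ge(K+11)b^N.$$
Since $b^N\ge R$, this proves (12). Adding the first stage cost $|x|^2+9Rs^2$ gives $V^*(x)\le\gamma|x|^2$ for $s\ge2$.

For $s<2$, the zero input gives $s^+=\nu s$ and $|p^+|\le|s|$ at every step. Its cost is at most $|x|^2+2\sigma^{-2}s^2\le\gamma|x|^2$. ∎

*Proof of Theorem 4:* Put $\theta=L^{-\ell\gamma}$.

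*Upper bound.* Fix $c\in(0,1)$ with $\phi(c)<\ell$, and take any problem in $\mathcal P(\gamma,L)$. Let $\hat V$ be given by Theorem 1, and let $u$ be greedy for $\hat V$ at $x$. Put $\beta=\theta\sqrt{1+\lambda_{j_0}^2}$. By $R\preceq I$, (1), and the triangle inequality,
$$U(x,u+\mu)+\hat V(f(x,u+\mu))\le\Big(\sqrt{T\hat V(x)}+\beta|x|\Big)^2\le\hat V(x)+(c+\eta)|x|^2.$$
Here $\eta=2\sqrt{2\gamma}\,\beta+\beta^2$, and $T\hat V(x)\le2\gamma|x|^2$ was used. By Theorem 1, $\eta\to0$ as $\gamma\to\infty$, uniformly over the class. Summation along the trajectory gives
$$(1-c-\eta)J\le\hat V(x_0)\le(1+c)V^*(x_0).$$
Hence $\limsup\mathcal J\le1/\kappa$.

*Lower bound.* Fix $c\in(0,1)$ with $\phi(c)>\ell$, and use the plant (11). By (4), $\rho\le\theta$ for large $\gamma$. Start at $x_0=(3\gamma,0,0)$.

Whatever input the controller selects, an error of size at most $\rho s_k$ can enforce $|v-3|\ge\rho$. By (P1) and (P2), as long as $s_k\ge3$ the next state lies in $\mathcal F$ and
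$$s_k^2\ge\Gamma(s_k^2-s_{k+1}^2).$$
If $s_k$ never falls below $3$, the cost is infinite. Otherwise, summation gives $J\ge9\Gamma(\gamma^2-1)$. Since $V^*(x_0)\le9\gamma^3$ and $\Gamma/\gamma\to1/\kappa$, it follows that $\liminf\mathcal J\ge1/\kappa$.

For $\ell>1$, let $c$ approach the solution of $\phi(c)=\ell$ from each side. This equation is equivalent to $\kappa=1-e^{-\ell\kappa}$. For $\ell\le1$, the lower bound holds for every $c\in(0,1)$, and letting $c\to1$ completes the proof. ∎

## References

[1] A. Heydari, "Theoretical and numerical analysis of approximate dynamic programming with approximation errors," arXiv:1412.6095, 2014.

[2] D. P. Bertsekas and J. N. Tsitsiklis, *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[3] B. Lincoln and A. Rantzer, "Relaxing dynamic programming," *IEEE Trans. Automatic Control*, vol. 51, pp. 1249–1260, 2006.

[4] D. Liu and Q. Wei, "Finite-approximation-error-based optimal control approach for discrete-time nonlinear systems," *IEEE Trans. Cybernetics*, vol. 43, pp. 779–789, 2013.

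[5] A. Heydari, "Stability analysis of optimal adaptive control using value iteration with approximation errors," arXiv:1710.08530, 2017.

[6] M. Granzotto, R. Postoyan, D. Nešić, L. Buşoniu, and J. Daafouz, "Value iteration with stopping criterion: finite iterations, stability, and near-optimality guarantees," arXiv:2606.23229, 2026.

[7] R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Nešić, and M. Granzotto, "Discounted MPC and infinite-horizon optimal control under plant-model mismatch: Stability and suboptimality," arXiv:2604.08521, 2026.

[8] G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel, "Examples when nonlinear model predictive control is nonrobust," *Automatica*, vol. 40, pp. 1729–1738, 2004.

[9] H. Harder and S. Peitz, "On the continuity and smoothness of the value function in reinforcement learning and optimal control," arXiv:2403.14432, 2024.

[10] K. Dong, Y. Luo, T. Yu, C. Finn, and T. Ma, "On the expressivity of neural networks for deep reinforcement learning," in *Proc. International Conference on Machine Learning*, 2020.

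[11] S. E. Tuna, M. J. Messina, and A. R. Teel, "Shorter horizons for model predictive control," in *Proc. American Control Conference*, pp. 863–868, 2006.

[12] L. Grüne, "Analysis and design of unconstrained nonlinear MPC schemes for finite and infinite dimensional systems," *SIAM J. Control and Optimization*, vol. 48, pp. 1206–1228, 2009.

[13] F. H. Clarke, Y. S. Ledyaev, E. D. Sontag, and A. I. Subbotin, "Asymptotic controllability implies feedback stabilization," *IEEE Trans. Automatic Control*, vol. 42, pp. 1394–1407, 1997.
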